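\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R_{\geq 0}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Optimal dimension-free weights in the total variation stability criterion for perturbed {LTV} systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study perturbed linear time-varying systems whose matrix may jump and may fail to be Hurwitz. A theorem of S.~Liu gives input-to-state stability when a weighted sum of three quantities grows at a rate below $1/(2c_2)$: the integral of a stabilizing scalar shift, the integral of the perturbation gain, and the total variation of the shifted matrix. The weights are $1$, $c_2/c_1$ and $c_2^2/c_1$, where $[c_1,c_2]$ contains the spectra of the solutions of the frozen Lyapunov equations. We lower the weights to $1$, $(c_1+c_2)/(2\sqrt{c_1c_2})$ and $c_2\ln2$, and ask no regularity of the shifted matrix beyond locally bounded variation. For all $c_1<c_2$, none of the new weights can be lowered in a criterion valid in every dimension. The proof uses a non-quadratic Lyapunov function. We also give a criterion in terms of a uniform bound $ce^{-\beta s}$ on the frozen matrix exponentials. For every $c>1$ it admits faster variation than the conditions of Coppel and of Hill and Ilchmann, and it restricts the variation only on average. A numerical example compares the criteria.
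\end{abstract}

\end{frontmatter}

\section{Introduction}
A linear time-varying (LTV) system $\dot x=A(t)x$ can be unstable even if every $A(t)$ is Hurwitz, and it is a classical problem to decide how fast $A(t)$ may move without loss of stability. Suppose that $\Vert\dot A(t)\Vert\leq\mu$. If the solutions of the frozen Lyapunov equations satisfy $c_1I\leq P(t)\leq c_2I$, the argument of Desoer \cite{Desoer} gives stability for $\mu<1/(2c_2^2)$. If $\Vert e^{sA(t)}\Vert\leq ce^{-\beta s}$, Coppel \cite{Coppel} requires $\mu<\beta^2/(c\ln c)$, and Hill and Ilchmann \cite{Hill} replace $\ln c$ by $\ln\min\{c,2\}$. Estimates that depend on the dimension are given in \cite{Vinograd}. Conditions on the average variation, and on systems whose eigenvalues may leave the left half-plane, appear in \cite{IOP,Solo}.

For switched systems, the role of a derivative bound is played by the average dwell time \cite{Hespanha}, supplemented by an activation time condition when some modes are unstable \cite{Mueller}. Gao, Liberzon, Liu and Ba\c sar \cite{Gao} treated switching and continuous variation together by means of the total variation of $A(t)$. They admit a mean variation below $c_1/(2c_2^3)$, which is Desoer's bound divided by the condition number $c_2/c_1$.

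The closest work to ours is that of S.~Liu \cite{Liu}, who added unstable instantaneous dynamics and perturbations bounded by $\gamma(t)|x|+\delta(t)$. There $A(t)$ is shifted to a Hurwitz matrix $\tilde A(t)=A(t)-\varphi(t)I$, and $c_1,c_2$ refer to $\tilde A$. After division by $c_1$, the criterion of \cite[Theorem~11]{Liu} reads
\begin{equation}\label{old}
\int_a^b\!\Big(\varphi+\frac{c_2}{c_1}\gamma\Big)dt+\frac{c_2^2}{c_1}\int_a^b\!\Vert d\tilde A\Vert\leq\lambda(b-a)+\varrho
\end{equation}
with $\lambda<1/(2c_2)$. It yields input-to-state stability when $A$ is bounded and both $A$ and its spectral abscissa are piece-wise absolutely continuous. The possible conservatism of \eqref{old} is noted in the conclusion of \cite{Liu}.

In this paper we find the best weights for \eqref{old}. The weight of the perturbation becomes $(c_1+c_2)/(2\sqrt{c_1c_2})$, and that of the variation becomes $c_2\ln2$. The condition number thus disappears from the variation term, and Desoer's bound is exceeded under a hypothesis on averages alone. When $c_1<c_2$, we show that lowering any one weight admits a counterexample in some dimension. The main tool is a Lyapunov function built from all the frozen quadratic forms at once. We also prove a criterion in terms of $c$ and $\beta$ which improves the Lipschitz conditions of \cite{Coppel,Hill} for every $c>1$ and extends them to the setting of \cite{Liu}. We do not claim that this second criterion is optimal.

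Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:A} contains the assumptions and the construction of the Lyapunov function. The theorems are stated, discussed and proved in Section~\ref{sec:thm}. An example follows in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
We write $\Rp=[0,\infty)$, $|\cdot|$ for the Euclidean norm, $\Vert\cdot\Vert$ for the induced norm and $\alpha(F)$ for the spectral abscissa of $F$. Symmetric matrices are ordered as quadratic forms. For Hurwitz $F$, the solution of $F^\top P+PF+I=0$ is
\[
P_F:=\int_0^\infty e^{sF^\top}e^{sF}ds.
\]
The \emph{total variation} $\int_a^b\Vert dF\Vert$ of a matrix function is the supremum of $\sum_i\Vert F(t_i)-F(t_{i-1})\Vert$ over the partitions of $[a,b]$.

The system under study is
\begin{equation}\label{sys}
\dot x=A(t)x+g(t,x),\qquad x\in\R^n,\ t\in\Rp.
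\end{equation}
A solution is a locally absolutely continuous function that satisfies \eqref{sys} almost everywhere.

\section{On the system matrix and the perturbation}\label{sec:A}
\subsection{Regularity assumptions}
\begin{assum}\label{ass:A}
$A(t)=\tilde A(t)+\varphi(t)I$, where $\varphi:\Rp\to\R$ is locally integrable, $\tilde A$ has finite total variation on bounded intervals, and every matrix in $\cA:=\{\tilde A(t):t\in\Rp\}$ is Hurwitz.
\end{assum}
\begin{assum}\label{ass:g}
The function $g$ is measurable in $t$ and continuous in $x$, and $|g(t,x)|\leq\gamma(t)|x|+\delta(t)$, where $\gamma\geq0$ is locally integrable and $\delta\geq0$ is measurable and locally bounded.
\end{assum}
\begin{assum}\label{ass:P}
There are $c_2\geq c_1>0$ such that $c_1I\leq P_F\leq c_2I$ for all $F\in\cA$.
\end{assum}
Under the first two assumptions, solutions exist for all forward time. They need not be unique, and our estimates apply to each of them.

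\begin{rem}\label{rem:Liu}
In \cite{Liu} the shift is
\begin{equation}\label{shift}
\varphi(t)=\max\{\alpha(A(t))+\kappa,0\}
\end{equation}
for some $\kappa>0$. With this choice, the hypotheses of \cite[Theorem~11]{Liu} imply all three assumptions; see \cite[Proposition~8 and Lemma~9]{Liu}. Here $A$ may be unbounded, and $\tilde A$ may have a singular continuous part and a dense set of jumps.
\end{rem}

\subsection{Reduction to linear switched systems}
Call a measurable matrix function $B$ \emph{admissible} if $\Vert B(t)\Vert\leq\gamma(t)$, and let $\Phi_B(b,a)$ be the transition matrix of $\dot x=(A+B)x$. The next two lemmas are routine and are proved in Appendix~\ref{app:reduction}.

\begin{lem}\label{lem:ISS}
Let Assumptions~\ref{ass:A} and \ref{ass:g} hold, and let $k_1,k_2>0$. If $\Vert\Phi_B(b,a)\Vert\leq k_1e^{-k_2(b-a)}$ for all admissible $B$ and all $b>a\geq0$, then every solution of \eqref{sys} satisfies, for $t\geq t_0\geq0$,
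\begin{equation}\label{ISS}
|x(t)|\leq k_1e^{-k_2(t-t_0)}|x(t_0)|+\frac{k_1}{k_2}\sup_{\tau\in[t_0,t]}\delta(\tau).
\end{equation}
\end{lem}

\begin{lem}\label{lem:step}
Let Assumptions~\ref{ass:A} and \ref{ass:g} hold, let $B$ be admissible, and let $b>a\geq0$ and $\epsilon>0$. On $[a,b]$ one can write
\[
A(t)+B(t)=F(t)+\varphi(t)I+\hat B(t),
\]
where $\int_a^b\Vert\hat B\Vert dt\leq\int_a^b\gamma\,dt+\epsilon$ and $F:[a,b]\to\cA$ is a right-continuous step function. The finitely many jumps of $F$ lie in $(a,b)$, and their norms sum to at most $\int_a^b\Vert d\tilde A\Vert$.
\end{lem}

\subsection{A Lyapunov function and other technical results}
Let Assumptions~\ref{ass:A} and \ref{ass:P} hold, and put
\[
K:=\frac{c_1+c_2}{2\sqrt{c_1c_2}},\qquad d(F,G):=2c_2\Vert F-G\Vert.
\]
In the following lemma, \eqref{Kant} is a form of the Kantorovich inequality. The other two estimates express the known fact that $\Vert P_F\Vert$ governs the sensitivity of the Lyapunov equation (cf.\ \cite{Hewer}).

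\begin{lem}\label{lem:P}
For $F,G\in\cA$, $d=d(F,G)$ and $x\in\R^n$,
\begin{gather}
-(1+d)I\leq F^\top P_G+P_GF\leq-(1-d)I,\label{cross}\\
P_G\leq(1+d)P_F,\label{relative}\\
|P_Gx||x|\leq Kx^\top P_Gx.\label{Kant}
\end{gather}
\end{lem}
\begin{pf}
The matrix $F^\top P_G+P_GF+I$ equals $(F-G)^\top P_G+P_G(F-G)$, whose norm is at most $d$. This is \eqref{cross}. Inserting its left half in
\[
P_G=-\int_0^\infty e^{sF^\top}(F^\top P_G+P_GF)e^{sF}ds
\]
gives \eqref{relative}. Finally, $(P_G-c_1I)(c_2I-P_G)\geq0$ implies
\begin{align*}
(c_1+c_2)x^\top P_Gx&\geq|P_Gx|^2+c_1c_2|x|^2\\
&\geq2\sqrt{c_1c_2}\,|P_Gx||x|,
\end{align*}
which is \eqref{Kant}.
\end{pf}

For $F\in\cA$, $x\neq0$ and $s\geq0$, define
\[
m_F(x,s):=\sup_{G\in\cA}\big\{x^\top P_Gx-s\,d(F,G)\big\}.
\]
This is the upper Pasch--Hausdorff envelope \cite[Chapter~9]{RW} of $G\mapsto x^\top P_Gx$. It is non-increasing in $s$, and
\begin{equation}\label{m_bounds}
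x^\top P_Fx\leq m_F(x,s)\leq c_2|x|^2.
\end{equation}
Our Lyapunov function $W_F$ is given by
\begin{equation}\label{def:W}
\ln W_F(x):=\int_0^\infty\!\Big(\frac1{s+1}-\frac1{s+m_F(x,s)}\Big)ds.
\end{equation}
If $m_F$ is replaced by a constant $m>0$, the integral equals $\ln m$. Hence by \eqref{m_bounds} it converges, and
\begin{equation}\label{sandwich}
c_1|x|^2\leq W_F(x)\leq c_2|x|^2.
\end{equation}
With $M_F(x,s):=s+m_F(x,s)$, we can also write
\begin{equation}\label{W_limit}
\ln W_F(x)=\lim_{R\to\infty}\Big(\ln R-\int_0^R\frac{ds}{M_F(x,s)}\Big).
\end{equation}
Since $M_F(\rho x,\rho^2s)=\rho^2M_F(x,s)$, this shows that $W_F(\rho x)=\rho^2W_F(x)$ for $\rho>0$.

We first bound the change of $W$ at a jump. Let
\[
\omega(d):=\frac{d\,\ln(2+d)}{1+d},\qquad d\geq0.
\]

\begin{prop}\label{prop:jump}
For $F,G\in\cA$, $d=d(F,G)$ and $x\neq0$,
\[
\ln\frac{W_G(x)}{W_F(x)}\leq\omega(d)\leq\min\{d\ln2,\ \ln(1+d)\}.
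\]
\end{prop}
\begin{pf}
Put $u:=x^\top P_Fx$ and omit the argument $x$. By \eqref{relative}, every $H\in\cA$ satisfies
\[
x^\top P_Hx-s\,d(F,H)\leq u+(u-s)d(F,H).
\]
Thus $m_F(s)=u$ for $s\geq u$. The triangle inequality gives $m_G(s)\leq m_F(s)+sd$ for all $s$. For $s\geq u$ we therefore have $m_G(s)\leq m_G(u)\leq u+ud$. In both ranges of $s$,
\[
m_G(s)\leq m_F(s)+d\min\{s,u\}.
\]
For $r\geq0$, the function $m\mapsto\frac1{s+m}-\frac1{s+m+r}$ is non-increasing. Since $m_F\geq u$, it follows that
\begin{align*}
\ln\frac{W_G}{W_F}&\leq\int_0^\infty\!\Big(\frac1{s+u}-\frac1{s+u+d\min\{s,u\}}\Big)ds\\
&=\Big(\ln2-\frac{\ln(2+d)}{1+d}\Big)+\ln\frac{2+d}2=\omega(d),
\end{align*}
where the integral was split at $s=u$. Replacing $\min\{s,u\}$ by $u$ in it shows that $\omega(d)\leq\ln(1+d)$. The bound $\omega(d)\leq d\ln2$ follows from $2+d\leq2^{1+d}$.
\end{pf}

A jump thus costs less than the bound \eqref{relative} for quadratic forms. The guaranteed decay rate $1/c_2$ between jumps is nevertheless retained.

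\begin{prop}\label{prop:flow}
Let $F\in\cA$, let $\hat B$ be integrable on $[a,b]$, and let $x$ be a non-zero solution of $\dot x=(F+\varphi(t)I+\hat B(t))x$. Then
\[
\ln\frac{W_F(x(b))}{W_F(x(a))}\leq2\int_a^b\big(\varphi+K\Vert\hat B\Vert\big)dt-\frac{b-a}{c_2}.
\]
\end{prop}
\begin{pf}
Let $z(t):=x(t)\exp\big(-\int_a^t(\varphi+K\Vert\hat B\Vert)\big)$. For every $G\in\cA$, \eqref{cross} and \eqref{Kant} give, almost everywhere,
\begin{align*}
\tfrac d{dt}z^\top P_Gz&=z^\top(F^\top P_G+P_GF)z\\
&\quad+2z^\top P_G\hat Bz-2K\Vert\hat B\Vert z^\top P_Gz\\
&\leq-(1-d(F,G))|z|^2.
\end{align*}
Put $\sigma(t):=\int_t^b|z|^2d\tau$. Integrate the inequality over $[t,b]$, add $s(1-d(F,G))$ to both sides and take the supremum over $G$. The result is
\begin{equation}\label{transport}
M_F(z(b),s)\leq M_F(z(t),s-\sigma(t))\quad\forall s\geq\sigma(t).
\end{equation}
The choice $s=\sigma(t)$ and \eqref{m_bounds} give $M_F(z(b),\sigma(t))\leq c_2|z(t)|^2$. Hence
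\[
\int_0^{\sigma(a)}\!\frac{ds}{M_F(z(b),s)}=\int_a^b\!\frac{|z(t)|^2dt}{M_F(z(b),\sigma(t))}\geq\frac{b-a}{c_2}.
\]
For $s\geq\sigma(a)$ we use \eqref{transport} with $t=a$. Together, for $R>\sigma(a)$,
\[
\int_0^R\!\frac{ds}{M_F(z(b),s)}\geq\frac{b-a}{c_2}+\int_0^{R-\sigma(a)}\!\!\frac{ds}{M_F(z(a),s)}.
\]
By \eqref{W_limit}, $W_F(z(b))\leq e^{-(b-a)/c_2}W_F(z(a))$. Homogeneity of $W_F$ now gives the claim.
\end{pf}

The constant in our second criterion is defined by the next lemma, which is proved in Appendix~\ref{app:Lambda}.

\begin{lem}\label{lem:Lambda}
For $c>1$, the equation
\begin{equation}\label{def:Lambda}
e^{\Lambda/c}+e^{-\Lambda}=2
\end{equation}
has a unique positive root $\Lambda(c)$, and
\[
\Lambda(c)<\min\{c-1,\ c\ln2\}\leq c\ln\min\{c,2\}.
\]
\end{lem}

\section{Stability under slow variation}\label{sec:thm}
The main result is the following.

\begin{thm}\label{thm:main}
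Let Assumptions~\ref{ass:A}, \ref{ass:g} and \ref{ass:P} hold. Suppose that there are $\lambda<\frac1{2c_2}$ and $\varrho\geq0$ such that, for all $b>a\geq0$,
\begin{multline}\label{new}
\int_a^b\varphi\,dt+K\int_a^b\gamma\,dt+(c_2\ln2)\int_a^b\Vert d\tilde A\Vert\\
\leq\lambda(b-a)+\varrho.
\end{multline}
Then every solution of \eqref{sys} satisfies \eqref{ISS} with $k_1=e^\varrho\sqrt{c_2/c_1}$ and $k_2=\frac1{2c_2}-\lambda$.
\end{thm}

Its constants cannot be improved independently of the dimension.

\begin{thm}\label{thm:sharp}
Let $0<c_1<c_2$. Modify Theorem~\ref{thm:main} by replacing any one of the weights $1$, $K$, $c_2\ln2$ in \eqref{new} with a smaller number $w\geq0$, or by allowing $\lambda=\frac1{2c_2}$. Then, in some dimension $n$, there is a system that satisfies the modified hypotheses with $\delta\equiv0$ and has a solution not tending to zero. It can be chosen with $A$ smooth and bounded, $\alpha(A(t))$ constant, $g$ smooth and linear in $x$, and $\varphi$ of the form \eqref{shift}.
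\end{thm}

When a bound on the frozen exponentials is known, it can be used directly.

\begin{thm}\label{thm:exp}
Let Assumptions~\ref{ass:A} and \ref{ass:g} hold with $\varphi\geq0$. Let $c>1$ and $\beta>0$ satisfy $\Vert e^{sF}\Vert\leq ce^{-\beta s}$ for all $F\in\cA$ and $s\geq0$. Suppose that there are $\lambda<\beta$ and $\varrho\geq0$ such that, for all $b>a\geq0$,
\begin{multline}\label{new_exp}
\int_a^b(\varphi+c\gamma)dt+\Big(\Lambda(c)(b-a)\int_a^b\Vert d\tilde A\Vert\Big)^{1/2}\\
\leq\lambda(b-a)+\varrho.
\end{multline}
Then for each $k_2\in(0,\beta-\lambda)$ there is $k_1$, depending only on $c,\beta,\lambda,\varrho,k_2$, such that every solution of \eqref{sys} satisfies \eqref{ISS}.
\end{thm}

\subsection{Discussion of the theorems}\label{subsec:discussion}
The estimate \eqref{ISS} is uniform exponential input-to-state stability with respect to $\delta$, the same conclusion as in \cite{Liu}. Since
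\[
K\leq\sqrt{\frac{c_2}{c_1}}\leq\frac{c_2}{c_1},\qquad c_2\ln2<\frac{c_2^2}{c_1},
\]
condition \eqref{old} implies \eqref{new}. By Remark~\ref{rem:Liu}, Theorem~\ref{thm:main} therefore contains \cite[Theorem~11]{Liu}. We compare four special cases with earlier results.

\begin{itemize}
\item Let $\varphi\equiv\gamma\equiv0$ and $\int_a^b\Vert dA\Vert\leq\mu(b-a)+\varrho_0$ with $\mu>0$. Theorem~\ref{thm:main} applies when
\begin{equation}\label{mu_P}
\mu<\frac1{2c_2^2\ln2}.
\end{equation}
This is the bound of \cite[Theorem~3]{Gao} multiplied by $c_2/(c_1\ln2)$. It is also about $1.44$ times the bound from Desoer's argument, which needs a pointwise restriction on $\dot A$.

\item In the same situation, $\sqrt{T(\mu T+\varrho_0)}\leq\sqrt\mu\,T+\varrho_0/(2\sqrt\mu)$ for $T\geq0$. So Theorem~\ref{thm:exp} applies when
\begin{equation}\label{mu_c}
\mu<\beta^2/\Lambda(c).
\end{equation}
By Lemma~\ref{lem:Lambda}, this is strictly weaker than the conditions of \cite{Coppel,Hill} quoted in the introduction, even for Lipschitz $A$. The explicit constants of \cite[Lemma~9]{Liu} satisfy $c_2=c^2/(2\beta)$ and $c_1<1/(2\beta)$, so with them \eqref{old} requires $\mu<2\beta^2/c^6$.

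\item Let $A$ be constant and Hurwitz, and $\varphi\equiv0$. The mean of $\gamma$ may be any number below $1/(2c_2K)$. The bound in \cite[Lemma~9.4]{Khalil} and \cite{Liu} is $c_1/(2c_2^2)$, which is smaller by a factor of at least $\sqrt{c_2/c_1}$.

\item Let $\tilde A$ be right-continuous and piece-wise constant. The proof below shows that the variation term in \eqref{new} can be replaced by
\begin{equation}\label{jumps}
\frac12\sum_{a<t<b}\omega\big(2c_2\Vert\tilde A(t)-\tilde A(t^-)\Vert\big).
\end{equation}
Suppose that $\gamma\equiv0$, that the jumps have norm at most $\Delta A$ and average dwell time $\tau_a$, and that $\int_a^b\varphi\,dt\leq\bar\varphi(b-a)+\varrho_0$. Then stability follows from
\[
\bar\varphi+\frac{\omega(2c_2\Delta A)}{2\tau_a}<\frac1{2c_2}.
\]
In \cite[Section~4.1]{Liu} it is shown that \cite{Mueller} gives a better condition than \eqref{old} for switched systems. That condition has $\ln(1+2c_2^2\Delta A/c_1)$ in place of $\omega(2c_2\Delta A)$, so by Proposition~\ref{prop:jump} it implies ours.
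\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $B$ be admissible and let $x$ be a non-zero solution of $\dot x=(A+B)x$. Fix $b>a\geq0$ and $\epsilon>0$, and take $F,\hat B$ from Lemma~\ref{lem:step}. Let $t_i$ be the jump times of $F$, and put $d_i:=d(F(t_i^-),F(t_i))$. We apply Proposition~\ref{prop:flow} between jumps and Proposition~\ref{prop:jump} at each jump. Adding the estimates gives
\begin{multline*}
\frac12\ln\frac{W_{F(b)}(x(b))}{W_{F(a)}(x(a))}\leq\int_a^b(\varphi+K\gamma)dt+K\epsilon\\
-\frac{b-a}{2c_2}+\frac12\sum_i\omega(d_i).
\end{multline*}
Since $\omega(d)\leq d\ln2$, the last term is at most $(c_2\ln2)\int_a^b\Vert d\tilde A\Vert$. If $\tilde A$ is right-continuous and piece-wise constant, we may take $F=\tilde A$ on $[a,b)$, and the last term is then \eqref{jumps}. Using \eqref{new} and \eqref{sandwich} and letting $\epsilon\to0$, we obtain
\[
|x(b)|\leq\sqrt{c_2/c_1}\;e^{\varrho-k_2(b-a)}|x(a)|.
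\]
Lemma~\ref{lem:ISS} completes the proof.

\subsection{Proof of Theorem~\ref{thm:sharp}}
Passing from $x(t)$ to $x(c_2t)$ divides each $P_F$ by $c_2$ and preserves the form of \eqref{new} and \eqref{shift}. We may therefore assume that $c_1<c_2=1$.

\emph{The first weight and the bound on $\lambda$.} Take $n=1$, $A=0$, $g=0$ and $\kappa=\frac12$. Then $\varphi=\frac12$ and $P_{\tilde A}=1$. Condition \eqref{new} holds with $\lambda=\frac12$, and with $\lambda=\frac w2<\frac12$ if the first weight is $w<1$. All solutions are constant.

\emph{The weight of the variation.} Let $w<\theta<\ln2$. As in the classical example of \cite{Markus}, we rotate a fixed matrix, but we do so in high dimension.

For $\ell>2$, let $D(r)$ be the distance from $r$ to $2\ell\mathbb Z$. We claim that
\begin{equation}\label{median}
\int_0^\infty e^{-s}D(r+s)ds\geq\ln2-(\ell+1)e^{2-\ell}\quad\forall r\in\R.
\end{equation}
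If $D(r)\geq2$, then $D(r+s)\geq2-s$ and the integral is at least $1$. Otherwise we may assume $|r|<2$, so that $D(r+s)=|r+s|$ for $0\leq s\leq\ell-2$. The minimum over $r$ of $\int_0^\infty e^{-s}|r+s|ds$ is $\ln2$, attained at $r=-\ln2$. The range $s>\ell-2$ contributes at most $\int_{\ell-2}^\infty e^{-s}(s+2)ds=(\ell+1)e^{2-\ell}$ to this integral. This proves \eqref{median}.

Put $h:=\theta-D$. By \eqref{median}, we can fix $\ell$ so large that
\[
\bar h(r):=\int_0^\infty e^{-s}h(r+s)ds<0\quad\forall r\in\R.
\]
Identify $\R^{2N+1}$ isometrically with the real $2\ell$-periodic trigonometric polynomials of degree at most $N$, under the inner product of $L^2(-\ell,\ell)$. The operator $S:=-d/dr$ is skew-symmetric on this space, and $(e^{tS}f)(r)=f(r-t)$. For a continuous $2\ell$-periodic function $u$, define the symmetric matrix $\cT[u]$ by $f^\top\cT[u]f=\int_{-\ell}^\ell uf^2dr$. Then
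\begin{equation}\label{Toeplitz}
\Vert\cT[u]\Vert\leq\max|u|,\quad e^{-sS}\cT[u]e^{sS}=\cT[u(\cdot+s)].
\end{equation}
Trigonometric polynomials are dense in $L^2$, so the largest eigenvalue of $H:=\cT[h]$ tends to $\max h=\theta$ as $N\to\infty$. Fix $N$ and $\nu$ with $w<\nu<\lambda_{\max}(H)$.

Let $F:=S-\frac12I+\epsilon H$. At $\epsilon=0$ this matrix is Hurwitz and $P_F=I$. Differentiating the Lyapunov equation in $\epsilon$ and using \eqref{Toeplitz}, we find
\begin{align*}
P_F&=I+2\epsilon\int_0^\infty e^{-s}e^{-sS}He^{sS}ds+O(\epsilon^2)\\
&=I+2\epsilon\cT[\bar h]+O(\epsilon^2).
\end{align*}
The matrix $\cT[\bar h]$ is negative definite. Hence we can fix $\epsilon>0$ so small that $F$ is Hurwitz, $c_1I\leq P_F\leq I$, and the constant $\varphi:=\frac12-\epsilon\nu$ is positive. Define
\[
\tilde A(t):=e^{tS}Fe^{-tS},\quad A(t):=\tilde A(t)+\varphi I,\quad g:=0.
\]
Assumption~\ref{ass:P} holds because $e^{tS}$ is orthogonal, and \eqref{shift} holds with $\kappa=-\alpha(F)$. By \eqref{Toeplitz},
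\[
\tilde A(t)=S-\tfrac12I+\epsilon\cT[h(\cdot-t)],
\]
and this function is $\epsilon$-Lipschitz since $h$ is $1$-Lipschitz. The modified condition therefore holds with $\varrho=0$ and $\lambda=\frac12-\epsilon(\nu-w)<\frac12$. However, $z:=e^{-tS}x$ satisfies $\dot z=\epsilon(H-\nu I)z$, which has an exponentially growing solution.

\emph{The weight of the perturbation.} Let $w<K$. Choose $\bar\gamma>0$ and then an even integer $N$ such that
\[
w\bar\gamma<\frac12<\nu:=\frac12+\frac{c_1^{-1}-1}{4N}<K\bar\gamma.
\]
In $\R^{2N}$, let $S:=\diag(J,2J,\dots,NJ)$ with $J:=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and let
\[
p:=N^{-1/2}(1,0,\dots,1,0)^\top,\qquad q:=e^{\pi S}p.
\]
The vectors $p,q$ are orthonormal, and $e^{\pi S}$ exchanges them. By orthogonality of the trigonometric system, the mean of $e^{-sS}pp^\top e^{sS}$ over $[0,2\pi]$ is $I/(2N)$. Put $P:=I-(1-c_1)pp^\top$ and, for $\Omega>0$,
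\[
A:=P^{-1/2}\big(\Omega S-\tfrac12P^{-1}\big)P^{1/2}.
\]
Then $A^\top P+PA=-I$. So $A$ is Hurwitz, and Assumption~\ref{ass:P} holds with $\varphi=0$, which is \eqref{shift} for $\kappa=-\alpha(A)$.

Let $\chi\geq0$ be smooth and $\pi$-periodic with mean $1$, and set
\[
\gamma(t):=\bar\gamma\chi(\Omega t),\qquad g(t,x):=\gamma(t)(pq^\top+qp^\top)x.
\]
The modified condition holds with $\lambda=w\bar\gamma$ and some $\varrho$. The variable $z:=e^{-\Omega tS}P^{1/2}x$ satisfies $\dot z=G(\Omega t)z$, where
\begin{align*}
G(s)&:=e^{-sS}\big(-\tfrac12P^{-1}+\bar\gamma\chi(s)E\big)e^{sS},\\
E&:=c_1^{1/2}pq^\top+c_1^{-1/2}qp^\top.
\end{align*}
As $\chi$ concentrates on $\pi\mathbb Z$, the mean $\bar G$ of $G$ over $[0,2\pi]$ tends to
\[
-\nu I+\frac{\bar\gamma}2\big(E+e^{-\pi S}Ee^{\pi S}\big)=-\nu I+K\bar\gamma(pq^\top+qp^\top).
\]
This matrix has the eigenvalue $K\bar\gamma-\nu>0$. Fix $\chi$ so that $\bar G$ has an eigenvalue with positive real part. The transition matrix of the $z$-system over the period $2\pi/\Omega$ is $I+\frac{2\pi}\Omega(\bar G+O(\Omega^{-1}))$. For large $\Omega$ it has an eigenvalue outside the closed unit disk, so some solution is unbounded. The theorem is proved.

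\subsection{Proof of Theorem~\ref{thm:exp}}
We combine two known devices: restarting the estimate after a finite window \cite{Coppel}, and choosing the freezing time inside the window \cite{Vinograd,Hill}. To handle variation that is small only on average, we measure the window on a clock driven by the solution.

Fix an admissible $B$, $b>a\geq0$ and $\epsilon>0$, and take $F,\hat B$ from Lemma~\ref{lem:step}. Write $T:=b-a$ and $v:=\int_a^b\Vert d\tilde A\Vert$. Let $v_i$ be the norm of the jump of $F$ at $t_i$, so that $\sum_iv_i\leq v$. For a solution of $\dot x=(A+B)x$ with $|x(a)|=1$, put
\[
z(t):=x(t)\exp\int_a^t\big(\beta-\varphi-c\Vert\hat B\Vert\big)d\tau,\quad y:=|z|.
\]

\emph{Step 1: a scalar inequality.} For $G\in\cA$, the norm $|\xi|_G:=\sup_{s\geq0}|e^{s(G+\beta I)}\xi|$ satisfies $|\xi|\leq|\xi|_G\leq c|\xi|$ and is not increased by $e^{s(G+\beta I)}$, $s\geq0$. Since
\[
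\dot z=(G+\beta I)z+(F-G+\hat B)z-c\Vert\hat B\Vert z,
\]
we have, almost everywhere,
\begin{align*}
\tfrac d{dt}|z|_G&\leq c\big(\Vert F-G\Vert+\Vert\hat B\Vert\big)y-c\Vert\hat B\Vert|z|_G\\
&\leq c\Vert F-G\Vert y.
\end{align*}
Let $a\leq r\leq\tau\leq t\leq b$ and $Y(t):=T+\int_a^ty\,ds$. Take $G=F(\tau)$, integrate over $[r,t]$, and bound $\Vert F(s)-F(\tau)\Vert$ by the jumps between $s$ and $\tau$. This gives
\begin{multline}\label{scalar}
y(t)\leq cy(r)+c\sum_{r<t_i\leq\tau}v_i\big(Y(t_i)-Y(r)\big)\\
+c\sum_{\tau<t_i\leq t}v_i\big(Y(t)-Y(t_i)\big).
\end{multline}

\emph{Step 2: the choice of $r$ and $\tau$.} Let $\Lambda:=\Lambda(c)$, $m:=\Lambda/c$, $\ell:=m+\Lambda$ and $\theta:=ce^{-\ell}$. Define
\[
\psi(s):=\begin{cases}1-e^{-s}&\text{if }0\leq s<m,\\ e^{-s}-e^{-\ell}&\text{if }m\leq s\leq\ell,\\0&\text{otherwise.}\end{cases}
\]
Equation \eqref{def:Lambda} says that $2e^{-m}-e^{-\ell}=1$. Therefore
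\begin{equation}\label{psi}
c\int_\R\psi\,ds=c(m-\Lambda e^{-\ell})=(1-\theta)\Lambda.
\end{equation}
The left-hand side is positive, so $\theta<1$.

The clock $\zeta(t):=\ln(Y(t)/T)$ increases strictly from $0$ to $Z:=\zeta(b)$. Define $\eta:[0,Z]\to\Rp$ by $\eta(\zeta(t)):=\dot\zeta(t)=y(t)/Y(t)$. Given $t$, put $s:=\zeta(t)$ and choose $r,\tau$ by
\[
\zeta(r)=\max\{s-\ell,0\},\qquad\zeta(\tau)=\max\{s-m,0\}.
\]
Then $Y(r)\geq e^{-\ell}Y(t)$. The number $s-\zeta(t_i)$ lies in $[m,\ell)$ for the jumps in the first sum of \eqref{scalar}, and in $[0,m)$ for those in the second. Dividing \eqref{scalar} by $Y(t)$, we obtain
\[
\eta(s)\leq c\sum_iv_i\psi(s-\zeta(t_i))+\begin{cases}ce^{-s}/T,&s<\ell,\\\theta\eta(s-\ell),&s\geq\ell.\end{cases}
\]

\emph{Step 3: integration.} Integrating over $[0,Z]$ and using \eqref{psi} yields
\[
\int_0^Z\eta\,ds\leq\Lambda v+\frac{c}{(1-\theta)T}.
\]
By the Cauchy--Schwarz inequality,
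\[
Z^2\leq T\int_a^b\dot\zeta^2dt=T\int_0^Z\eta\,ds\leq\Lambda Tv+\frac c{1-\theta}.
\]
On the other hand, \eqref{scalar} with $r=\tau=a$ gives $y(b)\leq c(1+Tv)e^Z$. Return to $x$ and let $\epsilon\to0$. With $C:=c\exp\sqrt{c/(1-\theta)}$, we conclude that
\begin{multline*}
\Vert\Phi_B(b,a)\Vert\leq C(1+Tv)\\
\times\exp\Big(\int_a^b(\varphi+c\gamma)dt+\sqrt{\Lambda Tv}-\beta T\Big).
\end{multline*}
By \eqref{new_exp}, the exponent is at most $\varrho-(\beta-\lambda)T$. Since $\varphi\geq0$, \eqref{new_exp} also gives $Tv\leq(\lambda T+\varrho)^2/\Lambda$. This polynomial factor is absorbed by taking $k_2<\beta-\lambda$, and Lemma~\ref{lem:ISS} completes the proof.

\section{A numerical example}\label{sec:example}
Let $\tilde A(t)=Q(t)FQ(t)^\top$, where $Q(t)$ is orthogonal and
\[
F=\begin{pmatrix}-1&0&0\\0&-10&40\\0&0&-10\end{pmatrix},\quad
P_F=\frac1{20}\begin{pmatrix}10&0&0\\0&1&2\\0&2&9\end{pmatrix}.
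\]
The symmetric part of $F$ has the eigenvalue $10$, so the Euclidean norm is not a Lyapunov function. Let $\varphi\geq0$. Suppose that $\int_a^b\varphi\,dt$, $\int_a^b\gamma\,dt$ and $\int_a^b\Vert d\tilde A\Vert$ are bounded, up to additive constants, by $\bar\varphi(b-a)$, $\bar\gamma(b-a)$ and $\mu(b-a)$.

Assumption~\ref{ass:P} holds with $c_1=(5-2\sqrt5)/20$ and $c_2=\frac12$. Moreover,
\[
e^s\Vert e^{sF}\Vert=\max\big\{1,\ e^{-9s}\big(20s+\sqrt{1+400s^2}\big)\big\}.
\]
The maximum over $s$ is about $1.722$, so we take $\beta=1$ and $c=1.73$. Then $\Lambda(c)<0.713$. With coefficients rounded up, conditions \eqref{old}, \eqref{new} and \eqref{new_exp} become, respectively,
\begin{align*}
\bar\varphi+18.95\,\bar\gamma+9.48\,\mu&<1,\\
\bar\varphi+2.30\,\bar\gamma+0.347\,\mu&<1,\\
\bar\varphi+1.73\,\bar\gamma+\sqrt{0.713\,\mu}&<1.
\end{align*}
For $\bar\varphi=\bar\gamma=0$, these constants give the following admissible values of $\mu$.
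\begin{center}
\begin{tabular}{lcc}
\hline
Criterion&Jumps allowed&$\mu$\\
\hline
\cite{Gao,Liu}&yes&$0.105$\\
\cite{Coppel,Hill}&no&$1.05$\\
Theorem~\ref{thm:exp}&yes&$1.40$\\
Argument of \cite{Desoer}&no&below $2$\\
Theorem~\ref{thm:main}&yes&$2.88$\\
\hline
\end{tabular}
\end{center}

Now let $\varphi=2$ on the first twentieth of each unit interval and $\varphi=0$ elsewhere, so that $\alpha(A(t))=1$ recurrently. Take $(\bar\varphi,\bar\gamma,\mu)=(0.1,0.05,2.2)$. The three left-hand sides are about $21.9$, $0.98$ and $1.44$, and Theorem~\ref{thm:main} gives \eqref{ISS}. For the data $(0,0.5,0.01)$, only the third condition holds.

\section{Discussion and conclusion}\label{sec:conclusion}
We have reduced the weights in the unified stability criterion of \cite{Liu} to values that, for $c_1<c_2$, cannot be lowered uniformly in the dimension. The piece-wise absolute continuity assumptions have been removed as well. A second criterion improves the classical freezing bounds and allows jumps, perturbations and unstable instantaneous dynamics.

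Theorem~\ref{thm:sharp} concerns the affine criterion \eqref{new} as a whole, and several finer questions remain. Its examples have growing dimension, so smaller weights may be valid for fixed $n$. The example for the variation weight uses a positive shift, so it does not show that \eqref{mu_P} is optimal among systems with $\varphi\equiv0$. We also do not know the smallest constant that can replace $\Lambda(c)$ in \eqref{mu_c}.

\appendix
\section{Proofs of Lemmas~\ref{lem:ISS} and \ref{lem:step}}\label{app:reduction}
For Lemma~\ref{lem:ISS}, let $x$ be a solution and set
\[
B(t):=\frac{\gamma(t)\,g(t,x(t))\,x(t)^\top}{\big(\gamma(t)|x(t)|+\delta(t)\big)|x(t)|},
\]
with $B(t):=0$ where the denominator vanishes or $t<t_0$. Then $B$ is admissible, and $f(t):=g(t,x(t))-B(t)x(t)$ satisfies $|f|\leq\delta$. The formula
\[
x(t)=\Phi_B(t,t_0)x(t_0)+\int_{t_0}^t\Phi_B(t,\tau)f(\tau)d\tau
\]
now gives \eqref{ISS}.

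For Lemma~\ref{lem:step}, take a partition $a=t_0<\dots<t_N=b$ of mesh $h$. Put $F:=\tilde A(t_i)$ on $[t_i,t_{i+1})$ and $F(b):=\tilde A(t_{N-1})$. The bound on the jumps follows from the definition of total variation. On $[t_i,t_{i+1})$ we have $\Vert\tilde A-F\Vert\leq\int_{t_i}^{t_{i+1}}\Vert d\tilde A\Vert$, and hence
\[
\int_a^b\Vert\tilde A-F\Vert dt\leq h\int_a^b\Vert d\tilde A\Vert.
\]
For small $h$, the function $\hat B:=B+\tilde A-F$ has the required property.

\section{Proof of Lemma~\ref{lem:Lambda}}\label{app:Lambda}
The function $f(s):=e^{s/c}+e^{-s}-2$ is strictly convex, with $f(0)=0$, $f'(0)<0$ and $f(c\ln2)>0$. So it has exactly one positive root, and this root is below $c\ln2$. The quantity $f(c-1)=e^{1-1/c}+e^{1-c}-2$ vanishes at $c=1$. Its derivative in $c$ is $c^{-2}e^{1-1/c}-e^{1-c}$, which is positive for $c>1$ because $c-1/c>2\ln c$. Hence $\Lambda(c)<c-1$. The last inequality of the lemma follows from $c-1\leq c\ln c$.

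\end{document}
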